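# Extreme Learning Rates Can Be Necessary: A Width Threshold for the Bounds of AdaBound

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBound clips the element-wise learning rates of Adam, on the hypothesis that extreme rates cause poor generalization. We prove that on a wide network the opposite can hold, and we locate the transition.

Our network has two tanh hidden layers of widths $dN$ and $N$, no layer-wise multipliers, and output weights initialized at scale $1/N$. It is trained with the square loss on uniform inputs from a sphere in $\mathbb R^d$, with $d$ large. The target is a bounded function of a fixed number of projections whose Hermite expansion begins with a nondegenerate quadratic term.

For $N\ge d^5$, full-batch Adam with one large step followed by smaller ones reaches any fixed test error from $O(d^2)$ examples in $O(1)$ steps. So does AdaBound with suitable bounds of ratio $O(dN)$. Now fix an integer $\lambda\geq1$ and consider runs whose length and training loss are at most $d^\lambda$. Under a mild schedule condition, AdaBound and AMSBound with ratio at most $N/d^{60\lambda}$ do asymptotically no better than a polynomial of degree below $60\lambda$, however large the sample. When $N\ge d^{60\lambda}$, the same holds for every element-wise rule of ratio at most $d^\lambda$, including SGD. For suitable targets, the critical ratio of AdaBound's bounds is therefore the width, up to factors polynomial in $d$.

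## 1 Introduction

Adaptive methods such as Adam (Kingma & Ba, 2015) give each parameter its own learning rate. They train quickly, but they sometimes generalize worse than SGD (Wilson et al., 2017). Luo et al. (2019) found that Adam's learning rates inside a ResNet span more than five orders of magnitude. They conjectured that both extremes harm generalization, and that extremes are more common in deeper models. Their methods, AdaBound and AMSBound, confine the rates to an interval that shrinks over time.

The supporting theory concerns convex regret, and was later corrected by Savarese (2019). It leaves open why a deep network produces extreme rates, and what happens to its test error when they are removed.

We answer these questions for a wide tanh network with two hidden layers and small initial output weights. It is trained with the square loss on a class of multi-index targets on the sphere. The output layer is stable only at a tiny learning rate, while the middle layer learns features only at a far larger one. The quotient of the two is roughly the width $N$, and Adam supplies both from one global step size.

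We first show that bounding the rates prevents learning. Among runs of polynomial length and polynomially bounded training loss, no rule with a small polynomial ratio improves on low-degree polynomials. For AdaBound and AMSBound, under a schedule condition that the original bound functions satisfy, the failure persists up to ratio $N/\mathrm{poly}(d)$.

We then show that ratio $O(dN)$ suffices. Full-batch Adam, and AdaBound with suitable bounds of that ratio, learn every target in the class from $O(d^2)$ examples. The schedule is one large step followed by constant smaller steps. All parameters are updated together, with the usual moment estimates and no reinitialization.

## 2 Notations and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the element-wise product, and $\operatorname{avg}$ for an average over an index. The letter $Z$ denotes a standard Gaussian scalar or vector. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one.

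**Data.** The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Its label is $y(x)=\varphi(Ux)$, where the unknown matrix $U\in\mathbb R^{r\times d}$ has orthonormal rows. The integer $r$ and the measurable link $\varphi:\mathbb R^r\to[-1,1]$ are fixed. Throughout, we assume
$$\mathbb E\varphi(Z)=0,\qquad \mathbb E[\varphi(Z)Z]=0,\qquad H:=\mathbb E[\varphi(Z)ZZ^\top]\text{ is invertible}.$$
An example is the XOR of two halfspaces, $\varphi(u)=\operatorname{sign}(u_1u_2)$. Define
$$\mathrm{err}_k=\min_{\deg p<k}\mathbb E(\varphi(Z)-p(Z))^2,$$
where $p$ ranges over polynomials. This is positive for every $k$, since $\varphi$ is bounded and nonconstant.

**Network.** Let $\sigma=\tanh$, $P=dN$ and $\theta=(a,b,W,V)$. The network is
$$f_\theta(x)=\langle a,\sigma(W\sigma(Vx)+b)\rangle,\qquad V\in\mathbb R^{P\times d},\quad W\in\mathbb R^{N\times P},\quad a,b\in\mathbb R^N.$$
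The initial point $\theta_1$ has independent entries
$$V_{li}\sim\mathcal N(0,1/d),\quad W_{jl}\sim\mathcal N(0,1/P),\quad b_j\sim\mathcal N(0,1),\quad a_j=As_j/N,$$
where the $s_j$ are uniform signs. The value $A=\sqrt N$ gives the usual fan-in scale.

The test error is $\mathcal R(\theta)=\mathbb E_x(f_\theta-y)^2$. Given $n$ independent examples, $\mathcal R_S$ is the mean squared error on a batch $S$, and $\mathcal R_n$ is that on the whole sample.

**A generic overview of optimization methods.** A *run* of length $T$ is a sequence
$$g_t=\tfrac12\nabla\mathcal R_{S_t}(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_t\odot m_t,\qquad t=1,\dots,T,$$
where $m_t$ is a convex combination of $g_1,\dots,g_t$. The first batch is a fixed set of at least $d$ indices. The later batches and the learning rates $\eta_t$ may be chosen in any way. Unnormalized momentum is included by absorbing a scalar into $\eta_t$.

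A run is *$B$-stable* if $\mathcal R_{S_t}\le B$ on the segment $[\theta_t,\theta_{t+1}]$ for every $t$. The loss need not decrease.

We fix $0\le\beta_1<\sqrt{\beta_2}<1$ and use the bias-corrected form of AdaBound.

> **Algorithm 1 (AdaBound).** Given step sizes $\alpha_t>0$ and bounds $\eta_l(t)\le\eta_u(t)$, use
> $$m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{s\le t}\beta_1^{t-s}g_s,\qquad v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s\le t}\beta_2^{t-s}g_s^2,$$
> $$\eta_t=\operatorname{Clip}\big(\alpha_t/\sqrt{v_t},\ \eta_l(t),\ \eta_u(t)\big).$$
> A coordinate with $v_t=0$ does not move.

Adam is the case $\eta_l=0$, $\eta_u=\infty$. AMSBound replaces $v_t$ by $\max_{s\le t}v_s$.

## 3 The Failure to Generalize Caused by Bounded Learning Rate

Fix an integer $\lambda\ge1$ and put $k=60\lambda$. We have not optimized this constant. In our lower bounds, the high-probability event and the $o(1)$ term are common to all the runs considered, so tuning after seeing the data does not help. All proofs are in the appendix.

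The first result does not depend on how the learning rates are computed.

**Theorem 1.** *Let $N\ge d^k$ and $0\le A\le\sqrt N$. With high probability the following holds. Take any $d^\lambda$-stable run of length $T\le d^\lambda$ whose learning rates, over all coordinates and steps, lie in an interval $[\eta,d^\lambda\eta]$ for some $\eta>0$. Then*
$$\min_{t\le T+1}\mathcal R(\theta_t)\ge\mathrm{err}_k-o(1).$$

This covers SGD with or without momentum, at every output scale from zero to the usual one.

For Algorithm 1 the obstruction lasts until the ratio is almost the width. We assume
$$\alpha_t\le\alpha_1,\qquad\eta_l(t)\le t\,\eta_l(1),\qquad\eta_u(t)\le\eta_u(1).\tag{1}$$
Constant bounds satisfy the last two conditions. So does the family of Luo et al. (2019), for all $\alpha^*,\gamma>0$:
$$\eta_l(t)=\alpha^*\Big(1-\frac1{\gamma t+1}\Big),\qquad\eta_u(t)=\alpha^*\Big(1+\frac1{\gamma t}\Big).\tag{2}$$

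**Theorem 2.** *Let $N\ge d^k$ and $0\le A\le d^\lambda$. With high probability, every $d^\lambda$-stable run of AdaBound or AMSBound of length $T\le d^\lambda$ that satisfies (1) and*
$$\eta_u(1)/\eta_l(1)\le N/d^k$$
*has $\min_{t\le T+1}\mathcal R(\theta_t)\ge\mathrm{err}_k-o(1)$.*

These time limits are long enough to fit the training set, so the failure can be one of generalization.

**Theorem 3.** *Let $\lambda\ge5$, $N\ge d^k$, $0\le A\le d^\lambda$ and $d\le n\le d^3$. With high probability, $d^\lambda$ steps of full-batch gradient descent with learning rate $1/(26P)$ form a $2$-stable run. It ends with training error $o(1)$ and test error at least $\mathrm{err}_k-o(1)$.*

## 4 Adaptive Moment Estimation with Extreme Bounds

The same network learns once both extremes are allowed.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are constants $A$, $T$, $C\geq T$ and $\tau\le1$, depending only on $\varphi,\varepsilon,\beta_1,\beta_2$, with the following property. Let $d\ge C$, $n\ge Cd^2$ and $N\ge d^5$. Run Algorithm 1 with full batches and step sizes*
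$$\alpha_1=\frac1{N\sqrt d},\qquad \alpha_t=\tau\alpha_1\quad(t\ge2).$$
*Suppose the bounds are deterministic and satisfy*
$$\eta_l(t)\le\frac1{CN\sqrt d},\qquad\eta_u(t)\ge C\sqrt d\qquad(t\le T).$$
*Then, with probability at least $1-\varepsilon$, the run is $C$-stable and $\mathcal R(\theta_{T+1})\le\varepsilon$. In particular, this holds for Adam.*

The first step turns each neuron of the second hidden layer toward a random direction in the row space of $U$. By symmetry the output stays near zero, while the tangent features become rich enough to approximate the target. The later steps act like steepest descent in the $\ell_\infty$ norm on a nearly convex loss.

**Corollary 4.1.** *For every $\lambda$ and $\varepsilon\in(0,1/16)$ there are a link with $\mathbb E\varphi(Z)^2\le1/8$ and constants $A,C$ with the following property. For large $d$, $N\ge d^k$ and $n\ge Cd^2$, with probability at least $1-2\varepsilon$:*

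1. *With the schedule of Theorem 4, full-batch Adam reaches test error at most $\varepsilon$ in a $C$-stable run of at most $C$ steps. So does AdaBound with suitable constant bounds of ratio $C^2dN$.*
2. *Every run covered by Theorem 1 or Theorem 2 has test error at least $1/8-\varepsilon$.*

*Proof.* Take $r=1$ and $\varphi(u)=(\cos\omega u-e^{-\omega^2/2})/2$. This link is even and centered, with $H=-\omega^2e^{-\omega^2/2}/2\ne0$ and $\mathbb E\varphi^2=(1-e^{-\omega^2})^2/8$. Each fixed Hermite coefficient tends to zero as $\omega\to\infty$, so $\mathrm{err}_k\to1/8$. Fix a large $\omega$ and apply Theorems 1, 2 and 4. ∎

For the dynamic bounds (2), the initial ratio is $(1+1/\gamma)^2$. Theorem 2 applies for every $\alpha^*$ when $1+1/\gamma\le\sqrt{N/d^k}$. Theorem 4 applies when $\alpha^*=N^{-1/2}$ and $1/\gamma=CT\sqrt{dN}$. The critical time scale $1/\gamma$ of the transition from Adam to SGD is thus $\sqrt N$, up to factors polynomial in $d$.

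**Comparison with previous work.** The need for different learning rates in different layers is known from the infinite-width classifications of Yang & Hu (2021) and Yang & Littwin (2023). These are the closest earlier works, and our scaling follows their reasoning. They fix the input dimension and the number of steps, and ask whether features move. We bound the test error at finite width as the dimension grows, and our lower bounds cover data-dependent rates over polynomially many steps. Those bounds use the ideas of lazy training (Chizat et al., 2019) and of the polynomial barrier for linearized networks (Ghorbani et al., 2021).

Learning features in one large step goes back to Damian et al. (2022) and Ba et al. (2022). The role of $H$ and the $d^2$ sample size come from the former. Nichani et al. (2023) treat three-layer networks by layer-wise gradient descent. Zhang et al. (2025) obtain near-optimal sample sizes for multi-index models with another gradient procedure, and we claim no improvement on that count.

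Zou et al. (2023) give a data model in which Adam generalizes worse than gradient descent. Jin et al. (2026) separate the methods in Adam's favor, in terms of high-probability convergence rates. We know of no earlier result that determines the ratio of learning-rate bounds needed for a network to generalize.

## 5 Analysis of the Role of Depth

Luo et al. (2019) saw little effect from clipping on a perceptron with one hidden layer. In our setting, too, the transition needs depth. Consider $f_\theta(x)=\langle a,\sigma(Vx+b)\rangle$ with $N$ hidden units, where the entries of $a,b,V$ are initialized as before.

**Theorem 5.** *For this network, let $N\ge d^k$ and $0\le A\le d^\lambda$. With high probability, every $d^\lambda$-stable run of Algorithm 1 of length $T\le d^\lambda$ satisfying (1) has $\min_{t\le T+1}\mathcal R(\theta_t)\ge\mathrm{err}_k-o(1)$. This holds for every ratio of the bounds, and includes Adam.*

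Stability limits Adam to moves of about $1/N$ per weight, up to powers of $d$. Such moves change a neuron appreciably only if its fan-in is comparable to $N$. This first happens in the second hidden layer.

## 6 Future Work

Our lower bounds require very wide networks and the square loss. Under cross-entropy, large global learning rates can behave differently (Haas et al., 2025), so our results do not contradict the experiments of Luo et al. (2019). The parametrization also matters, since layer-wise multipliers can build an extreme ratio into SGD. It would be useful to extend Theorem 4 to equal widths, small batches and constant step sizes, and to quantify its dependence on $\varepsilon$.

## 7 Conclusion

For the wide networks studied here, Adam's extreme learning rates are what allows it to generalize. Among stable runs of polynomial length satisfying (1), AdaBound needs bounds whose ratio is the width, up to factors polynomial in the dimension, and such a ratio suffices.

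# Appendix

## A Auxiliary Lemmas

Write $u=Ux$. For a second input $x'$, put $\rho=\langle x,x'\rangle/d$ and $y'=y(x')$. For independent inputs, $\mathbb E|\rho|^i=O(d^{-i/2})$. Empirical means, inner products and $L^2$ norms carry the subscript $S$ or $n$. For random quantities, $o(1)$ means convergence in probability.

Using the *initial* parameters, define
$$h_l(x)=\sigma(\langle V_l,x\rangle),\qquad z_j(x)=\sum_lW_{jl}h_l(x)+b_j.$$
We work on the high-probability event that initially $\|W\|_{\rm op}\le2$ and $\|V\|_{\rm op}\le2\sqrt N$. The random signs give $\mathbb Ef_{\theta_1}(x)^2\le A^2/N$. All derivatives of $\sigma$ are bounded, and $|\sigma|,|\sigma'|,|\sigma''|\le1$. Put
$$q=\mathbb E\sigma(Z)^2,\qquad\mu=\mathbb E\sigma'(Z)\in(0,1),\qquad\Phi(b)=\mathbb E\sigma(\sqrt qZ+b).$$
The function $\Phi$ is analytic, bounded and nonconstant. Hence each of its derivatives has only isolated zeros.

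**Lemma 1.** *(i) For a fixed measurable $F:\mathbb R^j\to\mathbb R$ of polynomial growth, $\mathbb EF(x_1,\dots,x_j)=\mathbb EF(Z)+O(d^{-3/4})$.*

*(ii) If $J(\rho)=\sum_{i\ge1}c_i\rho^i$ has fixed nonnegative summable coefficients, then $d^2\,\mathbb E[yy'J(\rho)]\to c_2\|H\|_F^2$.*

*Proof.* For fixed $j$, the two laws in (i) are at total variation distance $O(1/d)$ (Diaconis & Freedman, 1987). The fourth moments of $F$ are bounded under both, so Hölder's inequality gives (i).

For (ii), rotate so that $u=(x_1,\dots,x_r)$, and call the remaining coordinates outer. We have $\mathbb E[yy'\rho^i]=d^{-i}\|\mathbb E[y\,x^{\otimes i}]\|_F^2$. An entry of this tensor vanishes unless each outer coordinate occurs an even number of times. By (i), an entry whose Gaussian value is zero is $O(d^{-3/4})$.

The assumptions on $\varphi$ therefore give squared norms $O(d^{-3/2})$, $\|H\|_F^2+o(1)$ and $O(1)$ for $i=1,2,3$. For $i=4$, there are $O(d)$ bounded entries with at most one distinct outer coordinate. The $O(d^2)$ entries with two have Gaussian value zero, so the squared norm is $O(d)$. Finally, the terms $i\ge5$ contribute $O(\mathbb E|\rho|^5)=o(d^{-2})$. ∎

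Let $K(\rho)=\mathbb E\sigma(Z)\sigma(Z')$ for standard Gaussians with correlation $\rho$. For $i\in\{0,1\}$ define
$$K_i(\rho)=\sum_{j\ge0}\frac{\mathbb E[\Phi^{(i+j)}(Z)^2]}{j!}K(\rho)^j.$$
Their finite-width versions are
$$\hat K=\operatorname{avg}_lh_l(x)h_l(x'),\qquad\hat K_i=\operatorname{avg}_j\sigma^{(i)}(z_j(x))\,\sigma^{(i)}(z_j(x')).$$

**Lemma 2.** *The kernels $K,K_0,K_1$ are power series with nonnegative coefficients of sum at most one. All coefficients of $K_0$ are positive, and $K(\rho)=\mu^2\rho+O(|\rho|^3)$. Uniformly in $x,x'$, each finite-width kernel differs from its limit by $O(N^{-1/2})$ in root mean square.*

*Proof.* The claims about $K$ follow from the Hermite expansion of the odd function $\sigma$. The same expansion, conditional on $b\sim\mathcal N(0,1)$, shows that $K_i=\mathbb E\sigma^{(i)}(G+b)\sigma^{(i)}(G'+b)$. Here $G,G'$ are centered Gaussians with variance $q$ and covariance $K(\rho)$. Thus $K_i(1)\le1$. The coefficient of $\rho^j$ in $K_0$ is at least $\mu^{2j}\mathbb E[\Phi^{(j)}(Z)^2]/j!>0$.

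The kernel $\hat K$ is an average of $P$ independent bounded variables. Given $V$, the kernel $\hat K_i$ is an average of $N$ such variables. Its conditional mean is a Gaussian expectation whose covariance is determined by $\hat K$. By Gaussian interpolation, the expectation of a function with bounded second derivatives is Lipschitz in the covariance. This gives the last claim. ∎

The next lemma compares Adam with sign descent, in the spirit of Zhang et al. (2024). Put $\beta=\sqrt{\beta_2}$ and $C_\beta=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}\geq1$.

**Lemma 3.** *Consider one coordinate. Let $p_t=m_t/D_t$, where $\sqrt{v_t}\le D_t\le\sqrt{v_t}+\epsilon_0$ and $0/0=0$. Then $|p_t|\le C_\beta$ and*
$$g_tp_t\ge|g_t|-2C_\beta(E_t+\epsilon_0),\qquad E_t:=\sum_{s\le t}\beta^{t-s}|g_s-g_t|.$$

*Proof.* The weights in $m_t$ are at most $\beta_1^{t-s}$. Those in $v_t$ lie between $(1-\beta_2)\beta_2^{t-s}$ and $\beta_2^{t-s}$. Cauchy–Schwarz gives $|m_t|\le C_\beta\sqrt{v_t}$.

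Both sets of weights sum to one, so $|m_t-g_t|\le E_t$ and $\big|\sqrt{v_t}-|g_t|\big|\le E_t$. Hence $\big||g_t|p_t-g_t\big|\le E_t+C_\beta(E_t+\epsilon_0)$. Multiplying $|g_t|p_t-g_t$ by $\operatorname{sign}g_t$ gives the claim. ∎

Let $\psi$ be the component of $y$ orthogonal, in $L^2$ of the sphere, to all polynomials of degree below $k$. Put $Q(\theta)=\mathbb E_x[f_\theta\psi]$.

**Lemma 4.** *Let $N\ge d^k$ and $A\le\sqrt N$. There is a constant $c_*>0$ such that, with high probability:*

1. *$\mathcal R(\theta)\ge\mathrm{err}_k-2Q(\theta)-o(1)$ for all $\theta$.*
2. *$Q(\theta_1)=o(1)$ and $\|\nabla Q(\theta_1)\|\le\sqrt N\,d^{1-k/4}$.*
3. *The output block $g_1^a$ of the first gradient satisfies $\|g_1^a\|\ge c_*\sqrt N/d$.*

*Proof.* (1) We have $\mathcal R\ge2\mathbb E[(y-f_\theta)\psi]-\mathbb E\psi^2=\mathbb E\psi^2-2Q$. Averaging over orthogonal maps that fix $u$ shows that the best polynomial approximation to $y$ is a polynomial of degree below $k$ in $u$. This least-squares problem has fixed dimension, and its coefficients converge by Lemma 1. So $\mathbb E\psi^2\to\mathrm{err}_k$.

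(2) Write $[J]=\mathbb E[\psi(x)\psi(x')J]$. Then $[\rho^i]=0$ for $i<k$. Since $\mathbb E\psi^2\le1$, Lemma 2 and Cauchy–Schwarz show that $[\hat K_0]$ and $[\hat K\hat K_1]$ are $O(d^{-k/2})$. At $\theta_1$,
$$\mathbb EQ^2=\frac{A^2}N[\hat K_0],\qquad\mathbb E\|\nabla_aQ\|^2=N[\hat K_0],\qquad\mathbb E\|\nabla_WQ\|^2=\frac{A^2P}N[\hat K\hat K_1].$$
The blocks $b$ and $V$ contribute at most $1+4d$ to $\|\nabla Q\|^2$. Markov's inequality gives the claim.

(3) Put $S=S_1$ and $\delta=y-f_{\theta_1}$. The norm $\|\delta\|_S$ is bounded in probability. By Lemma 2,
$$\|g_1^a\|^2/N=\mathbb E_{S\times S}[\delta(x)\delta(x')K_0(\rho)]+o(d^{-2}).$$
Every $\rho^i$ is a positive semidefinite kernel. Keeping only $i=0$ and $i=2$, the main term is at least
$$c_0(\mathbb E_S\delta)^2+c_2d^{-2}\|\mathbb E_S[\delta\,uu^\top]\|_F^2\ \ge\ c'd^{-2}\|\mathbb E_S[\delta\,(uu^\top-I)]\|_F^2,$$
with positive constants $c_0,c_2,c'$.

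Since $|S|\to\infty$, we have $\mathbb E_S[y(uu^\top-I)]\to H$. Each entry $F$ of $uu^\top-I$ has mean zero, so
$$\mathbb E(\mathbb E_S[f_{\theta_1}F])^2\le\mathbb E[F(x)F(x')K_0(\rho)]+o(1)=K_0(0)(\mathbb EF)^2+o(1)\to0.$$
Thus $\mathbb E_S[\delta(uu^\top-I)]\to H\ne0$. ∎

## B Proof of Theorem 1

Put $D=d^{9\lambda}$, and let $\mathcal B$ be the Euclidean ball of radius $D/\sqrt N$ around $\theta_1$. On $\mathcal B$ we have $\|a\|\le2$, $\|a\|_\infty\le2D/\sqrt N$ and $\|W\|_{\rm op}\le3$.

Let dots denote derivatives along a unit direction, and put $X=W\sigma(Vx)+b$. The first two derivatives of $\sigma(Vx)$ have norms at most $\sqrt d$ and $d$. Hence $\|\dot X\|\le2\sqrt P$ and $\|\ddot X\|\le5d$. For large $d$ this gives
$$|\dot f|\le5\sqrt P,\qquad|\ddot f|\le4\sqrt P+4P\|a\|_\infty+10d\le9dD\sqrt N.\tag{3}$$
So on $\mathcal B$ the network differs from its linearization at $\theta_1$ by at most $5dD^3/\sqrt N=o(1)$, uniformly in $x$.

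For every $\theta'\in[\theta_1,\theta_2]$, stability and Cauchy–Schwarz give
$$\langle f_{\theta_1}-y,\ f_{\theta_1}-f_{\theta'}\rangle_{S_1}\le2d^\lambda.\tag{4}$$
The first step $\Delta=\eta_1\odot g_1$ satisfies $\langle\Delta,g_1\rangle\ge\eta\|g_1\|^2\ge d^{-\lambda}\|\Delta\|\|g_1\|$.

Suppose that $\|\Delta\|\ge d^{4\lambda}/\sqrt N$, and take $\theta'$ at exactly this distance from $\theta_1$. By the linearization and Lemma 4(3), the left side of (4) is at least $c_*d^{3\lambda-1}-o(d^{\lambda/2})$. This is a contradiction.

Hence $\eta\|g_1\|\le d^{4\lambda}/\sqrt N$, and every learning rate is $O(d^{6\lambda}/N)$. While the iterates lie in $\mathcal B$, stability and (3) give $\|m_t\|\le5d^{\lambda/2}\sqrt P$. The total distance traveled is then $O(d^{8\lambda}/\sqrt N)$. By induction the run never leaves $\mathcal B$.

The linearization and Lemma 4(2) now give $|Q(\theta_t)|\le Dd^{1-15\lambda}+o(1)=o(1)$. Lemma 4(1) completes the proof. ∎

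## C Proof of Theorem 2

Put $R_1=\operatorname{Clip}(\alpha_1,\eta_l(1),\eta_u(1))$ and $D=d^{9\lambda}$. With high probability $\|f_{\theta_1}-y\|_{S_1}\le2$.

**Steps of the output weights.** The length of a coordinate's step is the median of
$$\alpha_t|m_t|/\sqrt{v_t},\qquad\eta_l(t)|m_t|,\qquad\eta_u(t)|m_t|.$$
The median is homogeneous, and monotone in each argument. Since $|\partial f/\partial a_j|\le1$, we have $|g^a_{1,j}|\le2$. So the first step $\Delta_j=a_{1,j}-a_{2,j}$ satisfies
$$|\Delta_j|\le2R_1,\qquad\Delta_jg^a_{1,j}\ge R_1\min\{1,|g^a_{1,j}|\}\,|g^a_{1,j}|\ge\tfrac12R_1(g^a_{1,j})^2.\tag{5}$$
At all times $|m_t|\le d^{\lambda/2}$ in these coordinates. By (1) and Lemma 3,
$$|a_{t+1,j}-a_{t,j}|\le C_\beta d^{3\lambda/2}R_1.\tag{6}$$
Both estimates also hold for AMSBound, which has the same first step and denominators at least as large afterwards.

**Steps of the hidden weights.** Write $\theta^h=(b,W,V)$ and consider the region
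$$\mathcal D=\{\theta:\ \|a\|_\infty\le D/N,\ \ \|\theta^h-\theta_1^h\|\le d^{-30\lambda}\}.$$
As in Appendix B, on $\mathcal D$ we have $\|\nabla_{\theta^h}f\|\le2\sqrt P\|a\|\le2D\sqrt d$. Therefore
$$f_\theta(x)=\langle a,\sigma(z(x))\rangle+o(1)\quad\text{uniformly in }x\text{ and }\theta\in\mathcal D.\tag{7}$$
Since $\eta_l(1)\le R_1$, we have $\eta_u(1)\le NR_1d^{-k}$. So, as long as the previous iterates lie in $\mathcal D$,
$$\|\theta^h_{t+1}-\theta^h_t\|\le2NR_1d^{-50\lambda}.\tag{8}$$

**Conclusion.** Suppose $R_1\ge d^{4\lambda}/N$, and let $\theta'$ lie at fraction $d^{4\lambda}/(NR_1)$ of the first segment. By (5) and (8), $\theta'\in\mathcal D$. By (5), (7) and Lemma 4(3), the left side of (4) is at least $\frac12c_*^2d^{4\lambda-2}-o(1)$. This is a contradiction.

Hence $R_1<d^{4\lambda}/N$. Summing (6) and (8) over at most $d^\lambda$ steps shows, by induction, that the run stays in $\mathcal D$. By (7) and Lemma 4(2),
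$$|Q(\theta_t)|\le\|a_t\|\,\|\nabla_aQ(\theta_1)\|+o(1)\le Dd^{1-15\lambda}+o(1)=o(1).$$
Lemma 4(1) completes the proof. ∎

## D Proof of Theorem 3

With high probability, all distinct pairs of examples have $|\rho|\le d^{-1/3}$. Since $n\le d^3$, the Gram matrix of $\rho^{12}$ is then within $1/d$ of the identity in operator norm. So the smallest eigenvalue of the Gram matrix of $K_0$ is bounded below by a positive constant. By Lemma 2 and $n/\sqrt N\to0$, the same holds for $\hat K_0$.

Consider the $n\times N$ matrix of second-layer activations, divided by $\sqrt N$. On $\mathcal B$ it changes by at most $2D\sqrt{nd/N}=o(1)$ in Frobenius norm. For $L=\mathcal R_n/2$, the output block of the gradient therefore gives
$$\|\nabla L\|^2\ge c'NL/n\quad\text{on }\mathcal B,$$
with a constant $c'>0$.

On $\mathcal B$ we also have $|f|\le A+5D\sqrt d$, so (3) gives $\|\nabla^2L\|_{\rm op}\le26P$. Initially $\mathcal R_n\le2$ with high probability. By induction, each step has length at most $P^{-1/2}$, stays in $\mathcal B$, and does not raise $L$ anywhere on its segment.

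Each step multiplies $L$ by at most $1-c'/(52dn)$. Since $d^\lambda/(dn)\ge d$, the final training error is $o(1)$. Theorem 1 gives the bound on the test error. ∎

## E Proof of Theorem 4

Put $\alpha=\alpha_1=\sqrt d/P$. We will choose $A,T,\tau$ independently of $d$. If no constant $C$ worked, there would be a sequence of instances, each failing with probability above $\varepsilon$, along which
$$d\to\infty,\qquad\frac n{d^2}\to\infty,\qquad\max_{t\le T}\eta_l(t)=o(\alpha),\qquad\epsilon_0:=\frac{\alpha}{\min_{t\le T}\eta_u(t)}=o\Big(\frac1{Nd}\Big).$$
It suffices to show that along any such sequence the failure probability is at most $\varepsilon/2+o(1)$.

Suppose $\|\theta-\theta_1\|_\infty\le2\alpha$. Then $Na_j=As_j+O(d^{-1/2})$, $|f_\theta|\le A+1$ and $\|W\|_{\rm op}\le4$. For large $d$, every partial derivative of $f_\theta$ is at most one in absolute value. Thus $\sqrt{v_t}\le A+2$, and the lower clip is inactive, while the iterates remain in this box. Each step then has the form $-\alpha_tp_t$, with $p_t$ as in Lemma 3. Also $\|p_1\|_\infty\le1$.

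### E.1 The effect of the middle layer

For $\omega\in\mathbb R^P$, put $\|\omega\|_*=\|\omega\|/\sqrt P$ and $\mathcal T\omega(x)=\alpha\sum_l\omega_lh_l(x)$.

**Lemma 5.** *For all $\omega$ simultaneously, $\mathcal T\omega(x)=\langle w(\omega),x\rangle+\mathcal M\omega(x)$, where*
$$\|w(\omega)\|\le2\|\omega\|_*,\qquad\|\mathcal M\omega\|_n\le o(1)\|\omega\|_*.$$
*Moreover, the expectation of $\sup_{\|w\|\le2}(\mathbb E_n\langle w,x\rangle^4)^{1/4}$ is bounded by an absolute constant.*

*Proof.* Take $w(\omega)=\mu\alpha V^\top\omega$. Its bound follows from $\|V\|_{\rm op}\le2\sqrt N$. Put $\tilde h_l=h_l-\mu\langle V_l,x\rangle$. The operator $\mathcal M\mathcal M^*$ has kernel $d\operatorname{avg}_l\tilde h_l(x)\tilde h_l(x')$, whose mean over $V$ is $d(K(\rho)-\mu^2\rho)$. Bounding its operator norm by its Hilbert–Schmidt norm gives
$$\mathbb E\|\mathcal M\|_{\rm op}^4\le d^2\,O(\mathbb E\rho^6+P^{-1}+n^{-1})\to0.$$

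For independent standard Gaussian vectors $Z_i\in\mathbb R^d$, Chevet's inequality (Vershynin, 2018, §8.7) gives
$$\mathbb E\sup_{\|w\|\le1}\Big(\sum_{i\le n}\langle w,Z_i\rangle^4\Big)^{1/4}=O(\sqrt d+n^{1/4}).$$
Realize the $i$-th input as $\sqrt dZ_i/\|Z_i\|$. The conditional mean of $Z_i$ is this input times $\mathbb E\|Z_i\|/\sqrt d\ge1/2$. Jensen's inequality and $n\ge d^2$ finish the proof. ∎

By Markov's inequality, there is $C_0=C_0(\varepsilon)\ge1$ such that, with probability at least $1-\varepsilon/2$,
$$(\mathbb E_n\langle w,x\rangle^4)^{1/4}\le C_0\quad\text{whenever }\|w\|\le2.\tag{9}$$

### E.2 The first step

In this subsection all parameters take their initial values. Define
$$\zeta_l=\sqrt d\,UV_l,\qquad\Sigma=\operatorname{avg}_l\zeta_l\zeta_l^\top,\qquad\xi_j=\sum_lW_{jl}\zeta_l,\qquad\bar\xi_j=\Sigma^{-1/2}\xi_j.$$
The vectors $\zeta_l$ and $\bar\xi_j$ are standard Gaussian in $\mathbb R^r$, the vector $\bar\xi_j$ is independent of $V$, and $\Sigma\to I$. Put
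$$e_j=s_j\operatorname{sign}(\Phi''(b_j))\,\frac{H\bar\xi_j}{\|H\bar\xi_j\|}.$$
By the symmetry of $\bar\xi_j$, the variables $s_j,b_j,e_j$ are independent. Their joint law does not depend on $d$. Since $H$ is invertible, $e_j$ has full support on the unit sphere of $\mathbb R^r$.

Write the first update of $W$ as $\alpha\Omega$, with rows $\alpha\Omega_j$.

**Lemma 6.** $\mathbb E(\Omega_{jl}-\operatorname{sign}\langle e_j,\zeta_l\rangle)^2\to0$.

*Proof.* The negative gradient in $W_{jl}$ is $a_j\hat G$, where $\hat G=\mathbb E_n[(y-f_{\theta_1})\sigma'(z_j)h_l]$. Let
$$G=\mathbb E_x[y\,\sigma'(z_j)h_l],\qquad G^\circ=\mu^2\Phi''(b_j)\langle\xi_j,H\zeta_l\rangle,\qquad\Gamma=\mu^4\,\mathbb E[\Phi''(Z)^2]\,\|H\|_F^2.$$
We have $\mathbb E(\hat G-G)^2\le2/n+2A^2/N=o(d^{-2})$. We now compute three moments, using exchangeability in $j$ and in $l$.

First, $\mathbb EG^2=\mathbb E[yy'KK_1]+O(N^{-1/2})$ by Lemma 2. The series $KK_1$ has no constant term, and its quadratic coefficient is $\mu^4\mathbb E[\Phi''(Z)^2]$. Lemma 1 and $N\ge d^5$ give $d^2\mathbb EG^2\to\Gamma$.

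Second, $\mathbb E(G^\circ)^2=\mu^4\mathbb E[\Phi''(Z)^2]\,\mathbb E\operatorname{tr}(H\Sigma H\Sigma)\to\Gamma$.

Third, let $\pi(x)=\operatorname{avg}_lh_l(x)\zeta_l$. This is the covariance of $z_j(x)$ and $\xi_j$ given $V$. Averaging over $l$ and applying Gaussian integration by parts in $W_j$ gives
$$\mathbb E[GG^\circ]=\mu^2\,\mathbb E\big[y\,\Phi''(b_j)\,\sigma''(z_j(x))\,\langle\pi(x),H\pi(x)\rangle\big].$$
For fixed $x$, the vector $\pi(x)$ has mean $\mu u/\sqrt d$ and variance $O(1/P)$. The mean of $\sigma''(z_j(x))$ over $W_j$ is $\Phi''(b_j)+O(|\hat K(x,x)-q|)$. Therefore
$$d\,\mathbb E[GG^\circ]=\mu^4\,\mathbb E[\Phi''(Z)^2]\,\mathbb E[y\langle u,Hu\rangle]+O(d/\sqrt P)\to\Gamma.$$

The three limits give $\mathbb E(dG-G^\circ)^2\to0$. Hence
$$d\hat G=\mu^2\Phi''(b_j)\langle H\bar\xi_j,\zeta_l\rangle+o(1).$$
The main term has a fixed law with no atom at zero. Finally, $\Omega_{jl}=s_j\hat G/\max\{|\hat G|,\epsilon_1\}$ with $\epsilon_1\le N\epsilon_0/A=o(1/d)$. This gives convergence in probability, and boundedness gives the lemma. ∎

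For a unit vector $e\in\mathbb R^r$, let $\omega^e=(\operatorname{sign}\langle e,\zeta_l\rangle)_l$, and put $c=\mu\,\mathbb E|Z|\in(0,1)$. The Gaussians $\langle e,\zeta_l\rangle$ and $\langle V_l,x\rangle$ have correlation $\varrho=\langle e,u\rangle/\sqrt d$. Both $\operatorname{sign}$ and $\sigma$ are odd, so their Hermite expansions give $\mathbb E_V[\omega_l^eh_l(x)]=c\varrho+O(|\varrho|^3)$. Consequently, uniformly in $e$,
$$\mathbb E\big(\mathcal T\omega^e(x)-c\langle e,u\rangle\big)^2=O(d^{-2}+d/P).\tag{10}$$
This also holds for $e=e_j$, which is independent of $V$ and $x$.

**Lemma 7.** *For bounded measurable $\chi$ and $i\in\{0,1\}$,*
$$\Big\|\operatorname{avg}_j\chi(s_j,b_j,e_j)\,\sigma^{(i)}(z_j+\mathcal T\Omega_j)-\mathbb E_{s,b,e}\big[\chi(s,b,e)\,\Phi^{(i)}(b+c\langle e,u\rangle)\big]\Big\|_n=o(1).$$

*Proof.* By Lemma 5, the norm of $\mathcal T$ from $\|\cdot\|_*$ to $\|\cdot\|_n$ is bounded in probability. So Lemma 6 and (10) allow us to replace $\mathcal T\Omega_j$ by $c\langle e_j,u\rangle$. The resulting function of $x$ is bounded and independent of the sample. It therefore suffices to prove convergence in probability at an independent input $x$.

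Write
$$z_j(x)=b_j+\tilde z_j+\langle\Sigma^{-1/2}\pi(x),\bar\xi_j\rangle.$$
The last term is $o(1)$ and may be dropped. Given $V$ and $x$, the variable $\tilde z_j$ is a centered Gaussian independent of $(s_j,b_j,\bar\xi_j)$, with variance $q+o(1)$. The summands are conditionally independent, identically distributed and bounded. Chebyshev's inequality gives the claim. ∎

The next lemma adapts the Fourier argument for universal approximation (Hornik, 1991).

**Lemma 8.** *The functions $\Psi_\chi(u)=c\,u_1\,\mathbb E_{b,e}[\chi(b,e)\Phi'(b+c\langle e,u\rangle)]$, with $\chi$ bounded and measurable, are dense in $L^2(\mathcal N(0,I_r))$.*

*Proof.* These functions form a linear space. Let $F$ be orthogonal to it, and let $\nu$ be the finite signed measure with density $u_1F(u)$ with respect to $\mathcal N(0,I_r)$. Then
$$\int\Phi'(b+c\langle e,u\rangle)\,d\nu(u)=0$$
for almost every $(b,e)$. By continuity and full support, this holds for all real $b$ and all unit $e$.

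The Fourier transform of $\Phi'$ is that of $\operatorname{sech}^2$ times a Gaussian, so it never vanishes. Taking Fourier transforms in $b$ shows that $\hat\nu$ vanishes on every line through the origin. Hence $\nu=0$ and $F=0$. ∎

### E.3 The loss near the second iterate

Choose $\chi$ with $\|\Psi_\chi-\varphi\|_{L^2}\le\sqrt\varepsilon/8$, and set
$$R=\max\{1,\sup|\chi|\},\qquad R'=R\,(8/\varepsilon)^{C_\beta},\qquad A=320\,C_0^3R'^3/\varepsilon.$$
From now on we work on the event (9). Write
$$\theta=\theta_2+\alpha\vartheta,\qquad F_\vartheta=f_\theta,\qquad\ell(\vartheta)=\tfrac12\|F_\vartheta-y\|_n^2.$$
The box $\|\vartheta\|_\infty\le1$ contains the initial point, and $\|\theta-\theta_1\|_\infty\le2\alpha$ on it. A subscript $j$ on $\vartheta$ or on a direction $\Delta$ denotes row $j$ of its $W$ block.

**Derivatives.** Let dots denote derivatives in $\vartheta$ along $\Delta$, where $\|\Delta\|_\infty\le1$. On the box, the change in each first-layer activation and its first two derivatives are $O(\alpha d)$. Each row of $W$ has $\ell_1$ norm $O(\sqrt P)$, each row of $\dot W$ has $\ell_1$ norm at most $\sqrt d$, and $\alpha d\sqrt P=d/\sqrt N\to0$.

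So, uniformly in $x,j,\vartheta,\Delta$, the second-layer preactivations satisfy
$$X_j=z_j+\mathcal T(\Omega_j+\vartheta_j)+o(1),\qquad\dot X_j=\mathcal T\Delta_j+o(1),\qquad\ddot X_j=o(1).$$
Also $Na_j=As_j+o(1)$ and $N\dot a_j=o(1)$. In particular, uniformly in $x$ and $\vartheta$,
$$F_\vartheta=A\operatorname{avg}_js_j\,\sigma\big(z_j+\mathcal T(\Omega_j+\vartheta_j)\big)+o(1).\tag{11}$$

By Lemma 5, $\dot X_j$ is within $o(1)$ in $\|\cdot\|_n$ of $\langle w_j,x\rangle$, for some $\|w_j\|\le2$. The chain rule and (9) give
$$\|\dot F\|_n\le AC_0+o(1),\qquad|\ddot F|\le2A\operatorname{avg}_j\langle w_j,x\rangle^2+\iota(x),$$
where $\mathbb E_n|\iota|=o(1)$. Since $|F-y|\le A+2$, Cauchy–Schwarz and (9) yield
$$\big|\ddot\ell-\|\dot F\|_n^2\big|=\big|\mathbb E_n[(F-y)\ddot F]\big|\le2AC_0^2\|F-y\|_n+o(1).\tag{12}$$
Thus $|\ddot\ell|\le8A^2C_0^2$ on the box. By polarization,
$$\|\nabla\ell(\vartheta)-\nabla\ell(\vartheta')\|_1\le16A^2C_0^2\,\|\vartheta-\vartheta'\|_\infty.\tag{13}$$

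**Near-convexity.** Apply Lemma 7 with weight $s$ and $i=0$. The limit is zero because $s$ is independent of $(b,e)$. So (11) gives $\|F_0\|_n=o(1)$.

On the smaller box $\|\vartheta\|_\infty\le R'/A$, it follows that $\|F-y\|_n\le1+C_0R'+o(1)$. There, (12) gives
$$\ddot\ell\ge-5AC_0^3R'.\tag{14}$$

**A comparison point.** Let $e^\circ$ be the first basis vector of $\mathbb R^r$. Define $\vartheta^*$ by
$$\vartheta_j^*=s_j\,\chi(b_j,e_j)\,\omega^{e^\circ}/A,$$
with all other blocks zero. Then $\|\vartheta^*\|_\infty\le R/A$.

In (11), replace $\mathcal T\omega^{e^\circ}$ by $cu_1$, using (10). Expand $\sigma$ to first order around $z_j+\mathcal T\Omega_j$. The constant term is $F_0+o(1)$, and the remainder is at most $R^2u_1^2/(2A)$.

The linear term tends to $\Psi_\chi(u)$ in $\|\cdot\|_n$. Indeed, the error in Lemma 7 is bounded, so it also vanishes in the empirical $L^4$ norm and may be multiplied by $u_1$. By Lemma 1(i) and Chebyshev's inequality,
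$$\|F_{\vartheta^*}-y\|_n\le\sqrt\varepsilon/8+R^2/A+o(1)\le\sqrt\varepsilon/4+o(1).$$
Hence $\ell(\vartheta^*)\le\varepsilon/32+o(1)$.

For $\vartheta$ in the smaller box, (14) gives
$$\ell(\vartheta^*)\ge\ell(\vartheta)+\langle\nabla\ell(\vartheta),\vartheta^*-\vartheta\rangle-10C_0^3R'^3/A.$$
The last term has size $\varepsilon/32$. Therefore
$$\|\nabla\ell(\vartheta)\|_1\ge\frac{\ell(\vartheta)-\varepsilon/8}{R/A+\|\vartheta\|_\infty}.\tag{15}$$

### E.4 The remaining steps

Let $T=M+1$ and $\tau=R'/(C_\beta AM)$, where the integer $M\ge R'$ is chosen below. Write $\vartheta^{(t)}$ for the rescaled iterates, so that $\vartheta^{(2)}=0$. By Lemma 3 and induction,
$$\|\vartheta^{(t)}\|_\infty\le C_\beta\tau(t-2)\le R'/A\qquad(2\le t\le T+1).$$
In particular, the run is $(A+2)^2$-stable.

We have $\nabla\ell(\vartheta^{(t)})=\alpha g_t$. For $s\le t$ we also have $\|\vartheta^{(s)}-\vartheta^{(t)}\|_\infty\le C_\beta\tau(t-s)+\mathbf 1\{s=1\}$. Sum Lemma 3 over the at most $2NP$ coordinates, and use (13) and $\alpha NP\epsilon_0=o(1)$. For $t\ge2$ this gives
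$$\ell(\vartheta^{(t+1)})\le\ell(\vartheta^{(t)})-\tau\|\nabla\ell(\vartheta^{(t)})\|_1+C_1\tau(\tau+\beta^{t-1})+o(1),$$
where $C_1$ depends only on $A,C_0,\beta_1,\beta_2$.

Put
$$\delta_t=\big(\ell(\vartheta^{(t)})-\varepsilon/8\big)_+,\qquad\gamma_t=\frac{\tau}{R/A+C_\beta\tau(t-2)}\le1.$$
By (15),
$$\delta_{t+1}\le(1-\gamma_t)\delta_t+C_1\tau(\tau+\beta^{t-1})+o(1).$$
Comparison with an integral gives
$$\sum_{t=2}^T\gamma_t\ge C_\beta^{-1}\log(1+R'/R)\ge\log(8/\varepsilon).$$
Since $\delta_2\le1$ and $M\tau\le1$,
$$\delta_{T+1}\le\varepsilon/8+2C_1\tau/(1-\beta)+o(1).$$
Fix $M$ so large that the middle term is at most $\varepsilon/8$. Then $\mathcal R_n(\theta_{T+1})\le3\varepsilon/4+o(1)$.

### E.5 The test error

Condition on the initialization. By (11), the final network is uniformly within $o(1)$ of a member of the class
$$\mathcal F=\Big\{A\operatorname{avg}_js_j\,\sigma(z_j+\mathcal T\omega_j):\ \|\omega_j\|_\infty\le2\text{ for all }j\Big\}.$$
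This class does not depend on the sample.

Since $|h_l|\le1$, the Rademacher complexity of $\{\mathcal T\omega:\|\omega\|_\infty\le2\}$ is at most $2\alpha P/\sqrt n=2\sqrt{d/n}$. By subadditivity and the contraction inequality, that of $\mathcal F$ is at most $2A\sqrt{d/n}$. The square loss is $2(A+1)$-Lipschitz on the range of $\mathcal F$.

By symmetrization and contraction, the expected largest excess of test error over training error on $\mathcal F$ is $O(A^2\sqrt{d/n})=o(1)$. Therefore $\mathcal R(\theta_{T+1})\le\varepsilon$ with probability at least $1-\varepsilon/2-o(1)$. ∎

## F Proof of Theorem 5

Put $z_j(x)=\langle V_j,x\rangle+b_j$ at initialization. The statements of Lemma 2 about $K_0$ hold with $K(\rho)=\rho$ and $q=\mu=1$. Lemma 4(1) does not depend on the network. Lemma 4(3) and the bound on $\nabla_aQ$ use only $K_0$, so they remain valid.

Let $D=d^{9\lambda}$, and consider the box $\|\theta-\theta_1\|_\infty\le D/N$. On it, every partial derivative of $f_\theta$ is at most one in absolute value, and
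$$|f_\theta(x)-\langle a,\sigma(z(x))\rangle|\le2(d+1)D^2/N=o(1).$$
The derivation of (5) and (6) used only (1), stability, the bound on the initial error and this derivative bound. So those estimates now hold for every coordinate, whatever the ratio of the bounds.

If $R_1\ge d^{4\lambda}/N$, the point at fraction $d^{4\lambda}/(NR_1)$ of the first segment lies in the box. It violates (4), exactly as in Appendix C. Hence $R_1<d^{4\lambda}/N$, and (6) keeps the run in the box. It follows that
$$|Q(\theta_t)|\le2Dd^{1-15\lambda}+o(1)=o(1).$$
Lemma 4(1) completes the proof. ∎
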